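# Learning Partially Observable Action Schemas Without Enumerating Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahaf and Amir (2006) showed how to maintain a Boolean circuit describing all deterministic action-schema models that fit a partially observed execution. For $t$ steps, $p$ predicates, fixed arities and preconditions of at most $k$ literals, their bound grows as $t\,p^{k+1}$. With hidden objects it is also exponential in the number of objects. We remove both exponentials for their basic language and their hidden-object language. Our circuit uses auxiliary variables and names a proposition only on request, but it answers every query exactly as theirs does. For fixed arities and a fixed number of hidden functions, its size and construction time are $\tilde O(t^2pk)$, or $\tilde O(tp)$ when preconditions are unrestricted, plus terms for the input and the queries. For arbitrary arities, the cost is polynomial in the input length when preconditions are unrestricted, and quasi-polynomial for finite $k\ge2$. For the language with quantified variables, we cut the exponent of the domain size by a factor that tends to four as $k$ grows. As in the earlier work, answering a query takes a satisfiability test on the circuit.

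## 1 Introduction

An agent that sees only part of its world can rarely single out one model of its actions. An exact learner therefore keeps every model that fits its experience, together with the states to which that model leads. It can then tell what it knows from what is merely possible.

Shahaf and Amir (2006) gave such a learner, DAG-SLAFS, for relational domains with conditional effects. Their Theorems 4.1 and 4.2 state that it builds an exact circuit in time and space

$$O(|\varphi|+|Obs|+t\cdot k\cdot pairs).$$

Here $\varphi$ is the initial knowledge, $|Obs|$ is the length of the observations, and $pairs$ counts the instances of all candidate schemas of an action. That count is exponential in the precondition length $k$ and in the predicate arity. With hidden objects it is exponential in the number of objects too.

We show that exactness does not require this enumeration. Whenever some consistent model satisfies a query, so does a model with a short description. One circuit can range over all short descriptions, with no bound assumed on the number of rules in the true model.

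The table compares the bounds. There are $n$ objects, $|P|$ fluents and $f$ hidden functions, and predicates have arity at most $r$. The schemas of an action can mention at most $m$ atoms, where $m=O(p)$ for fixed arities and fixed $f$ in the first two languages. The input length is $L$. We omit the terms for input and queries and the minor factors specified in Theorem 4.2.

| Language | Shahaf and Amir | This paper |
|---|---|---|
| Basic, finite $k$ | $tk(2m)^{k+1}$ | $tk\min\{tm,(2m)^{k+1}\}$ |
| Hidden objects, finite $k$ | the same, times a factor exponential in $n$ | $tk\min\{tm,(2m)^{k+1}\}$ |
| Either, unrestricted preconditions | exponential in $m$ | $2^f\,tm$, and also $L^{O(1)}$ |
| Either, finite $k\ge2$, any arity | exponential in $kr$ | $L^{O(\log L)}$ |
| Quantified variables, finite $k$ | $tk(2m)^{k+1}\lvert P\rvert^{(k+1)r}$ | $tk(2m)^{k+1}n^{(1/4+o(1))(k+1)r}$ |

In the last row, $o(1)$ refers to growing $k$.

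The circuit changes in two ways. It contains auxiliary variables, and it receives a variable for a schema only when the user asks about that schema. The second change is unavoidable, since the list of all schemas is itself exponentially long. A user who asks about every proposition recovers the entire belief state.

**Related Work** The closest work is (Shahaf and Amir 2006), whose problem, languages and semantics we adopt. Amir and Chang (2008) give exact propositional learners that run in polynomial time for special classes, such as actions without conditional effects. Mordoch et al. (2024) learn conditional effects safely from fully observed traces, in time exponential in the length of a condition. Their exponential lower bound concerns the amount of data needed for safe planning, so it does not conflict with our bounds on representation size. Jewett et al. (2026) avoid enumeration by a branch-and-bound search for a best hypothesis, and leave partial observability to future work. Gösgens et al. (2026) learn lifted STRIPS+ models from traces with little state and action information.

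Other learners compile the search for a model into planning (Aineto et al. 2019), or into satisfiability under preset size bounds (Bonet and Geffner 2020). We prove size bounds under which no answer to a query is lost.

Several of our tools are known. Comparing formulas by their answers to queries follows Cadoli et al. (1999). Keeping one rule per positive example is folklore in DNF learning. Separating vectors by few coordinates is the idea of Bondy's (1972) theorem. We evaluate quantified preconditions by standard dynamic programming (Dechter and Pearl 1989), and use the classical nearly linear translation of programs into circuits.

Section 2 states the problem and Section 3 describes the representation. Section 4 gives the algorithm and its analysis, and Section 5 examines its limits.

## 2 The Learning Problem

Consider a robot that swipes cards at readers. Each reader is wired to a door, but the robot does not know which one. A door opens only under some unknown combination of conditions, and the robot sees only the doors nearby. It wants to know whether a distant door must now be open, and whether a proposed rule is still possible. Each such question mentions few of the candidate rules.

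**Definition 2.1 (signature)** A *signature* has objects $Obj=\{1,\dots,n\}$ with $n\ge2$, $p$ predicates of maximum arity $r$, and action names with at most $r_a$ parameters each. A *fluent* is a predicate applied to objects, and $P$ is the set of fluents. A *state* is a subset of $P$. A *transition relation* is a set of triples $\langle s,a(\bar c),s'\rangle$, where $s,s'$ are states and $a(\bar c)$ is a ground action.

**Definition 2.2 (SLAFS)** A *transition belief state* is a set of pairs $\langle s,R\rangle$ of a state and a transition relation. Given $\rho_0$, ground actions $a_i(\bar c_i)$ and formulas $o_i$ over $P$, for $1\le i\le t$, let

$$\rho_i=\{\langle s',R\rangle:\ \langle s,R\rangle\in\rho_{i-1},\ \langle s,a_i(\bar c_i),s'\rangle\in R,\ s'\models o_i\}.$$

*Simultaneous learning and filtering of schemas* is the task of maintaining a representation of $\rho_i$ as the steps arrive.

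## 3 Representing Beliefs by Certificates

**Definition 3.1 (schemas)** A *pattern* is a predicate applied to terms of an action. A *schema* is a triple $(a,F,G)$, read "$a$ causes $F$ if $G$". The effect $F$ is a pattern literal. The precondition $G$ is a set of at most $k$ pattern literals with no complementary pair. Here $k\ge1$, and $k=\infty$ means that preconditions are unrestricted.

The language determines the terms.

**SL₀:** The terms of an action are its parameters.

**SL-H:** There are also hidden terms $h_1,\dots,h_f$. An unknown interpretation $h$ assigns one value $h_j(\bar c)\in Obj\cup\{\bot\}$ to each $j$ and each argument tuple. A term with value $\bot$ is *undefined*, and so is every pattern containing it. SL₀ is the case $f=0$.

**SL-V:** The terms are the parameters and $v$ quantified variables. In the variant *without existential variables*, every quantified variable of $G$ must occur in $F$.

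Let $b\ge1$ be the largest number of terms of an action, taking $b=1$ if there are none. An action has at most $m=p\,b^r$ patterns. For finite $k$ it has at most $2(2m)^{k+1}$ schemas.

**Definition 3.2 (semantics)** An *instance* of a schema for $a$ at $a(\bar c)$ replaces the parameters by $\bar c$, the hidden terms by their values, and the quantified variables by arbitrary objects. A schema with an undefined pattern has no instance there. An instance is *activated* if its precondition holds. The action is *possible* if the activated effects contain no complementary pair. In that case those effects become true, and all other fluents keep their values.

We say that $(a,F,G)$ *covers* $(a,F,G')$ if $G\subseteq G'$. A set $\Theta$ of schemas is *legal* if it is closed under covering and never contains both $(a,F,G)$ and $(a,\neg F,G)$. These are the *base* axioms of Shahaf and Amir.

Schemas $(a,F,G)$ and $(a,\neg F,G')$ *clash* if $G\cup G'$ has at most $k$ literals and no complementary pair. Two members of a legal set cannot clash, since the set would then contain both effects with precondition $G\cup G'$.

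The *propositions* are the fluents, the schemas, and the statements $h_j(\bar c)=c'$. The initial knowledge $\varphi$ is a formula over them. A *scenario* $(\Theta,h,s_0)$ consists of a legal set, a hidden interpretation and a state. It is *consistent* if it satisfies $\varphi$, all $t$ actions are possible in turn, and the resulting states satisfy $s_i\models o_i$. The pair $(\Theta,h)$ determines a transition relation $R$, and $\rho_t$ is the set of pairs $\langle s_t,R\rangle$ of consistent scenarios. These scenarios are exactly what the output of DAG-SLAFS describes.

**Definition 3.3 (exactness)** A *watch list* $X$ is a list of propositions that includes the schemas occurring in $\varphi$. Let $Bel(X)$ be the set of truth assignments to $X$ induced by consistent scenarios, with fluents read in $s_t$. A circuit $\Phi$ over $X$ and auxiliary variables is *exact on $X$* if the assignments to $X$ that extend to satisfy $\Phi$ are precisely those in $Bel(X)$.

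The user may extend $X$ at any time. For a query $\psi$ over $X$, the circuit $\Phi\wedge\psi$ is satisfiable if and only if some consistent scenario satisfies $\psi$. If all propositions are watched, $\Phi$ represents all of $\rho_t$.

The *log* is the input so far: the signature, the language, $\varphi$, the steps and $X$. Predicates and actions are listed explicitly. The arities, $f$, $v$ and a finite $k$ are written in unary, and $n$ is written in binary. Let $L$ be the length of the log. Let $q$ be the total number of literals in the watched schemas, effects included.

**Definition 3.4 (certificates)** A *certificate* for an assignment $\alpha$ to $X$ is a triple $(W,H,I)$. Here $W$ is a set of schemas, $H$ gives the hidden values at the argument tuples in the log, and $I$ lists the initially true fluents. We require:

- **(C1)** No two members of $W$ clash.
- **(C2)** A watched schema is true in $\alpha$ if and only if a member of $W$ covers it.
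- **(C3)** The formula $\varphi$ holds under $I$, $H$ and the schema values in $\alpha$. When the actions are run from $I$ under $W$ and $H$, each is possible and each observation holds. The final state and $H$ agree with $\alpha$.

**Lemma 3.5** *If $\alpha$ has a certificate, then $\alpha\in Bel(X)$.*

PROOF Let $\Theta$ consist of the schemas covered by members of $W$. It is closed under covering. If it contained both $(a,F,G)$ and $(a,\neg F,G)$, the two members covering them would clash. So $\Theta$ is legal.

An activated instance of a covered schema restricts to an activated instance of the covering schema with the same effect. Hence $\Theta$ and $W$ generate the same run. Extend $H$ arbitrarily to an interpretation $h$. By (C2) and (C3), the scenario $(\Theta,h,I)$ is consistent and induces $\alpha$. ∎

## 4 Learning Via Short Certificates

### 4.1 Updating the Circuit

**Algorithm Overview** (see Figure 1): Let CHECK be a random-access program that reads a log, an assignment and a proposed certificate. It tests that the certificate is well formed and satisfies (C1)–(C3). Its implementation is given in the proofs below. The learner maintains a circuit for CHECK in which the log is fixed and the certificate is left to auxiliary variables.

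We use the following known result. It combines the simulation of Gurevich and Shelah (1989) with that of Pippenger and Fischer (1979); see also (NEU 2012).

**Fact** *Fix a random-access program with logarithmic cost. Given $T$, one can construct in time $T\log^{O(1)}T$ a Boolean circuit $C_T(z,y)$ such that, for every input $z$ of at most $T$ symbols padded with blanks, $C_T(z,\cdot)$ is satisfiable if and only if the program accepts $z$ within time $T$.*

We apply it to CHECK, with separately padded fields for the log, the assignment and the certificate.

A *budget* is an explicit bound $B\ge L$ that does not decrease as the log grows. It is *adequate* if every $\alpha\in Bel(X)$ has a certificate that CHECK accepts within time $B$.

```
PROCEDURE CERT-SLAFS(signature, language, φ)
1: log = signature, language, φ;  watch the schemas of φ
2: REBUILD
3: for each arriving step or watch request e do UPDATE(e)

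PROCEDURE UPDATE(e)
1: append e to log
2: if e watches a new proposition then create its variable
3: if B(log) > T then REBUILD
4: else write e into the next blank log leaves of Φ, and
        attach the new variable, if any, to the assignment field

PROCEDURE REBUILD
1: T = the least power of two that is at least B(log)
2: Φ = C_T
3: fix the log leaves of Φ and attach the watched variables
   {the certificate field and y stay free}
```

Figure 1: *CERT-SLAFS*

**Theorem 4.1** *With an adequate budget, the circuit of CERT-SLAFS is exact on $X$ after every update. Its size, and the total time spent so far, are $B\log^{O(1)}B$.*

PROOF If $\alpha$ extends to satisfy $\Phi$, then CHECK accepts a certificate for it, and Lemma 3.5 gives $\alpha\in Bel(X)$. The converse follows from adequacy and $T\ge B$.

Each rebuild at least doubles $T$, and $T<2B$. The costs of the rebuilds therefore sum to $B\log^{O(1)}B$. The other updates write each symbol of the log once. ∎

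Keeping every gate together with its complement gives a negation-normal-form circuit of the same order of size.

COMPLEXITY Below, $\tilde O$ hides factors polynomial in $r$, $b$, $\log n$ and the logarithm of the bound. The degrees of these polynomials are absolute constants.

**Theorem 4.2** *There are adequate budgets of the following sizes. Hence CERT-SLAFS maintains an exact circuit within these bounds on total time and space.*

*(a) For SL₀ and SL-H with finite $k$:*

$$\tilde O\big(L+q^2+t\cdot\min\{ktm+q,\ k(2m)^{k+1}\}\big).$$

*(b) For SL₀ and SL-H with $k=\infty$:*

$$\tilde O\big(L+q^2+t\,(2^fm+q)\big).$$

*(c) For SL₀ and SL-H with arbitrary arities and arbitrary $f$: $L^{O(1)}$ if $k=\infty$, and $L^{O(\log 2b)}$ if $2\le k<\infty$. The constants in these exponents are absolute.*

*(d) For SL-V with finite $k$:*

$$\tilde O\big(L+q^2+t\,n^w\min\{kt|P|+q,\ k(2m)^{k+1}\}\big).$$

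*Without existential variables, $w=r$. With them, writing $K=k+1$,*

$$w=\min\Big\{v,\ \ \frac{r(k+2)}2,\ \ r\Big(\frac K4+\sqrt K+\sqrt{K\ln K}\Big)\Big\}.$$

Since $b\le L$, the second bound in (c) is always quasi-polynomial. It is polynomial when $b$ is bounded, whatever the predicate arity. For fixed $r$, bound (d) is polynomial in $L$ and $n$ if $v$ is bounded or there are no existential variables.

Sections 4.2–4.4 prove the theorem. Throughout, fix a consistent scenario $(\Theta,h,s_0)$ inducing $\alpha$. Let $s_i$ be its states and $E_i$ its set of activated effects at step $i$. Every certificate below takes $H$ from $h$.

A *change* at step $i$ is a literal that is false in $s_{i-1}$ and true in $s_i$. Every change belongs to $E_i$. A fluent is *mentioned* if it occurs in $\varphi$, an observation or $X$.

**Lemma 4.3** *Let $W$ be a set of schemas, and let $E_i^W$ be the effects that it activates at step $i$ in $s_{i-1}$. Let $D\subseteq P$ contain the mentioned fluents and all fluents in preconditions of instances of $W$ at the $t$ steps. Suppose that, for each $i$, we have $E_i^W\subseteq E_i$ and $E_i^W$ contains every change of a fluent of $D$ at step $i$. Then $(W,H,s_0\cap D)$ satisfies (C3).*

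PROOF We show by induction that the new run is possible and agrees with $s_i$ on $D$. This holds for $i=0$. If it holds for $i-1$, the new run activates exactly $E_i^W$, since its preconditions read only $D$.

All these effects are true in $s_i$. So the action is possible, and every affected fluent receives its value in $s_i$. An unaffected fluent of $D$ changes in neither run. This completes the induction. As $D$ contains all mentioned fluents, (C3) follows. ∎

We also use the following observation.

> (∗) If $W\subseteq\Theta$ contains every true watched schema, then (C1) and (C2) hold.

Indeed, members of $\Theta$ do not clash, and everything that they cover belongs to $\Theta$.

### 4.2 Bounded Preconditions

We first bound the cost of finding the activated effects of one quantified schema. A *layout* is an ordering of its literals, effect included. The *bag* at position $j$ consists of the quantified variables that occur both at or before $j$ and at or after $j$. The *width* of the layout is the size of its largest bag.

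**Lemma 4.4** *Every SL-V schema has a layout of width at most $w$. Given this layout, its activated effects can be listed in time $\tilde O(n^w)$ per literal.*

PROOF The bound $v$ is immediate, as is the bound $r$ without existential variables. A bag contains at most $r$ variables of its own literal. Each of its other variables occurs in two of the at most $k$ other literals. So every layout has width at most $r+kr/2$.

For the last bound, put each literal independently into one of $g=\lceil\sqrt K\rceil$ slots, uniformly at random, and order the literals by slot. Let $Z_j$ count the variables that occur in a slot $\le j$ and in a slot $\ge j$. Then $Z_j$ bounds every bag in slot $j$.

The expected number of variables occurring in slot $j$ is at most $Kr/g\le r\sqrt K$. Put $\tau=j/g$. A variable that appears in $d$ literals occurs both in a slot $\le j$ and in a slot $>j$ with probability

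$$1-\tau^d-(1-\tau)^d\ \le\ 1-2^{1-d}\ \le\ d/4.$$

The values of $d$ sum to at most $Kr$. Hence $\mathbb E Z_j\le Kr/4+r\sqrt K$.

Moving one literal changes $Z_j$ by at most $r$. The bounded-differences inequality (McDiarmid 1989) therefore gives

$$\Pr[Z_j\ge\mathbb EZ_j+\lambda]\le\exp\big(-2\lambda^2/(Kr^2)\big).$$

For $\lambda=r\sqrt{K\ln K}$ this is $K^{-2}$. Since $g\le K$ and $K\ge2$, some choice of slots meets the bound for all $j$.

To list the effects, sweep from the left end to the effect. Keep the table of assignments to the current bag that extend to satisfy the earlier literals. To advance, filter the table by the current literal, project away departing variables, and add entering variables. Sweep from the right end in the same way, and intersect the two tables at the effect. Every variable shared by the two sides lies in that bag, so the intersection yields exactly the activated effects. Each table has at most $n^w$ entries. ∎

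PROOF OF THEOREM 4.2 (a) AND (d) In case (a), put $w=0$ and $\mu=m$. In case (d), put $\mu=|P|$. A step has at most $\mu$ changes.

For each change at each step, select one member of $\Theta$ that causes it. Let $W$ consist of these schemas and the true watched schemas. Take the smallest $D$ allowed in Lemma 4.3. That lemma and (∗) give a certificate. In case (d), the certificate also lists a layout of width at most $w$ for each member of $W$.

For any one action, the schemas in $W\cup X$ have at most

$$\Lambda=\min\{(k+1)t\mu+q,\ 2(k+1)(2m)^{k+1}\}$$

literals in total. A literal has at most $n^w$ groundings per step, so $|D|\le L+tn^w\Lambda$.

CHECK keeps the state and $H$ in balanced search trees. It simulates a step in time $\tilde O(n^w\Lambda)$, using Lemma 4.4 in case (d). It evaluates $\varphi$, the observations and the watched propositions other than schemas in total time $\tilde O(L)$. This settles (C3).

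Conditions (C1) and (C2) compare only schemas with the same action and the same effect pattern. Comparisons between two watched schemas cost $\tilde O(q^2)$ in total. In every other comparison, one schema is an unwatched member of $W$. Keep its precondition in a search tree and scan the other precondition, counting equal and opposite literals. These counts and the two lengths decide both covering and clashing.

Suppose that action $a$ occurs $t_a$ times. At most $t_an^w$ schemas were selected for $a$ with a given effect literal. So each schema for $a$ is scanned $O(t_an^w)$ times. Summing over actions, the scans cost $\tilde O(tn^w\Lambda)$.

The total is $\tilde O(L+q^2+tn^w\Lambda)$, as claimed. ∎

The hidden interpretations are never enumerated. The certificate only lists their values at the tuples in the log.

### 4.3 Unrestricted Preconditions

Now let $k=\infty$, in SL₀ or SL-H. A precondition may then describe everything that an action can read.

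For a set $A$ of hidden terms, let $Pat(a,A)$ be the patterns of $a$ whose hidden terms lie in $A$. Let $A_i$ be the set of hidden terms defined at step $i$. The *view* $V_i$ is the set of literals over $Pat(a_i,A_i)$ whose groundings at step $i$ hold in $s_{i-1}$. Thus $(a_i,F,G)$ is activated at step $i$ exactly when $F$ is defined there and $G\subseteq V_i$. Put

$$\mathcal F_i=\{F\text{ over }Pat(a_i,A_i):\ (a_i,F,V_i)\in\Theta\}.$$

Since $\Theta$ is closed under covering, $E_i$ is the set of groundings of $\mathcal F_i$.

PROOF OF THEOREM 4.2 (b) Let $W$ consist of the true watched schemas and all $(a_i,F,V_i)$ with $F\in\mathcal F_i$. Lemma 4.3 and (∗) give a certificate with $|D|\le L+tm$.

We write the second group of schemas as at most $t$ *rows* $(a,A,V,\mathcal F)$, each with $O(m)$ literals. The key $(a,A,V)$ determines $\mathcal F$, so duplicate rows can be dropped. CHECK verifies that keys are distinct, that $V$ gives one sign to every pattern of $Pat(a,A)$, and that $\mathcal F$ is over $Pat(a,A)$.

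To simulate a step, CHECK computes the current view. For each of the $2^f$ sets $A$, it looks up the row whose precondition is the restriction of that view to $Pat(a,A)$. This finds all activated rows. It then scans the true watched schemas. The step costs $\tilde O(2^fm+q)$.

Consider two rows for $a$, with sets $A$ and $A'$. Their preconditions are compatible exactly when they agree on $Pat(a,A\cap A')$. For each occurring pair $A,A'$, including $A=A'$, sort the rows of those two kinds by action and by this restriction. Within each group, take the union of the effects of the $A$-rows and the union for the $A'$-rows. There is a clash exactly when one union contains the complement of a literal in the other. A row takes part in at most $2^f$ sorts, so this costs $\tilde O(2^ftm)$.

Finally, a watched schema is compared with a row by looking up its literals in that row. These comparisons cost $\tilde O(tq)$, and those between watched schemas cost $\tilde O(q^2)$. ∎

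### 4.4 Arbitrary Arities

When $r$ is unbounded, a single step can read and change exponentially many fluents. The certificates above may then be too long. We now build certificates whose rules need not belong to $\Theta$.

PROOF OF THEOREM 4.2 (c) FOR $k=\infty$ We shorten each view while preserving its relations to the other views and to the watched schemas.

Fix an order on patterns. Let $\mathcal C$ consist of $V_1,\dots,V_t$ and the preconditions of the watched schemas. Two sets of literals *contradict* each other if they give opposite signs to some pattern.

Construct $G_i\subseteq V_i$ by taking one literal of $V_i\setminus C$ for each $C\in\mathcal C$ with $V_i\not\subseteq C$. If $V_i$ contradicts $C$, take the literal on the first pattern where their signs are opposite. Otherwise take any literal. Then $|G_i|\le t+q$, and for every $C\in\mathcal C$ and every $j$:

1. If $G_i\subseteq C$, then $V_i\subseteq C$.
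2. If $V_i$ contradicts $C$, then $G_i$ contradicts $C$.
3. If $V_i$ contradicts $V_j$, then $G_i$ contradicts $G_j$, because both choose the same first pattern.

Let $D$ consist of the mentioned fluents and all groundings, at the $t$ steps, of the patterns in the sets $G_i$ and in the watched schemas. Then

$$|D|\le L+t\big(t(t+q)+q\big)=O(L^3).$$

Put the true watched schemas in $W$. For each change of a fluent of $D$ at step $i$, choose $F\in\mathcal F_i$ that grounds to it, and add $(a_i,F,G_i)$. Call $(a_i,F,V_i)\in\Theta$ the *original* of this schema. A true watched schema is its own original.

By property 1 with $C=V_j$, if a member of $W$ is activated at step $j$ in $s_{j-1}$, then so is its original. Thus $E_j^W\subseteq E_j$. Since $G_j\subseteq V_j$, the set $E_j^W$ contains every change on $D$. Lemma 4.3 gives (C3).

By property 1 again, a watched schema covered by a member of $W$ is covered by its original, and so belongs to $\Theta$. This gives (C2). By properties 2 and 3, a clash in $W$ would give a clash between originals. This gives (C1).

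The certificate has length $L^{O(1)}$. Direct simulation and pairwise comparison check it in polynomial time. ∎

For finite $k$, the sets $G_i$ above may be too long. We use instead the spare fluents of a predicate of high arity. They implement a clock, which lets the model replay the needed changes step by step.

PROOF OF THEOREM 4.2 (c) FOR $2\le k<\infty$ If $r<4\log_2L+4$, then $m=p\,b^r=L^{O(\log2b)}$ and part (a) applies. So assume that $r\ge4\log_2L+4$, and let $Q$ be a predicate of arity $r$. We construct a certificate of polynomial length.

*Flat steps.* Call a step *flat* if its defined terms denote at most one object. A flat step has at most $p$ changes. Let $W_0\subseteq\Theta$ consist of the true watched schemas and one cause of each change at a flat step.

Let $D$ consist of the mentioned fluents and all groundings, at the $t$ steps, of the patterns in $W_0$ and in the watched schemas, effects included. Then

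$$|D|\le L+t\big(q+tp(k+1)\big)\le4L^4.$$

*Spare fluents.* A *shape* is a partition of the argument positions of $Q$ into two nonempty blocks. Write $Q_\omega(u,u')$ for the atom with $u$ in the block of $\omega$ that contains position 1, and $u'$ in the other block. A fluent $Q_\omega(c,c')$ with $c\ne c'$ determines $\omega$, $c$ and $c'$. We say that it has shape $\omega$.

There are $2^{r-1}-1\ge8L^4-1\ge|D|+t+k$ shapes. Choose distinct shapes $\omega_1,\dots,\omega_t,\pi_1,\dots,\pi_{k-1}$ that no fluent of $D$ has.

*The clock.* For each non-flat step $i$, choose terms $u_i,u_i'$ that denote distinct objects $c_i,c_i'$ at that step. Define its *token* $g_i$ and its *guard* $\Gamma_i$ by

$$g_i=Q_{\omega_i}(c_i,c_i'),\qquad \Gamma_i=\{Q_{\omega_i}(u_i,u_i')\}\cup\{\neg Q_{\pi_l}(u_i,u_i'):1\le l<k\}.$$

The guard has exactly $k$ literals.

Step $j$ *matches* $i$ if $a_j=a_i$ and the terms $u_i,u_i'$ denote $c_i,c_i'$ at step $j$. Such a step is non-flat. Let $prev(i)$ be the last step before $i$ that matches $i$, or 0 if there is none.

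The *rules of step $i$* have action $a_i$ and precondition $\Gamma_i$. There is one rule for each of these effects:

- for each change of a fluent of $D$ at step $i$, a pattern literal that grounds to it;
- the literal $\neg Q_{\omega_i}(u_i,u_i')$, which removes $g_i$;
- for each non-flat $e$ with $prev(e)=i$, the literal $Q_{\omega_e}(u_e,u_e')$, which adds $g_e$.

All these effects are defined at step $i$. Let $W$ consist of $W_0$ and the rules of all non-flat steps. Define

$$s_j'=(s_j\cap D)\ \cup\ \{g_i:\ i\text{ non-flat},\ prev(i)\le j<i\},$$

and take $I=s_0'$.

*Condition (C3).* We show that step $j$ is possible in $s_{j-1}'$ and leads to $s_j'$.

Suppose that a rule of step $i$ is activated at step $j$. Then $a_j=a_i$. The terms $u_i,u_i'$ denote distinct objects there, since otherwise the first two literals of $\Gamma_i$ would ground to complementary literals. This is where $k\ge2$ is used.

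The first literal therefore grounds to a true fluent of shape $\omega_i$, which can only be $g_i$. Hence $j$ matches $i$, and $prev(i)<j\le i$. The definition of $prev$ forces $j=i$.

Conversely, if $j$ is non-flat, then $g_j$ is true and all fluents of the shapes $\pi_l$ are false. So the rules of step $j$ are activated.

The members of $W_0$ read and write only $D$, so they produce a subset of $E_j$. If $j$ is flat, they produce all its changes, and the tokens stay as they are. If $j$ is non-flat, its rules produce the changes on $D$, remove $g_j$, and add the tokens $g_e$ with $prev(e)=j$.

In both cases the effects on $D$ lie in $E_j$ and include every change on $D$. The remaining effects concern distinct tokens outside $D$. So the step is possible and leads to $s_j'$. Since $s_j'$ agrees with $s_j$ on $D$, condition (C3) holds.

*Condition (C1).* Members of $W_0$ do not clash. Suppose that a rule $(a_i,F,\Gamma_i)$ clashes with $(a_i,\neg F,G)\in W$. Since $|\Gamma_i|=k$, we have $G\subseteq\Gamma_i$. Both schemas are then activated at step $i$, contradicting the fact that this step is possible.

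*Condition (C2).* No watched schema for $a_i$ contains $Q_{\omega_i}(u_i,u_i')$, because its grounding $g_i$ is outside $D$. So the new rules cover no watched schema, and (∗) for $W_0$ gives (C2).

The certificate has polynomial length and can be checked directly in polynomial time. This completes the proof of Theorem 4.2. ∎

**Using the model** To decide whether $\psi$ is entailed, watch its propositions and test $\Phi\wedge\neg\psi$ for satisfiability. A satisfying assignment contains a certificate. By Lemma 3.5, this is an explicit description of a consistent model in which $\psi$ fails.

**Corollary 4.5** *In SL₀ and SL-H, deciding whether some consistent scenario satisfies a query is NP-complete in each of these cases: $k=\infty$; $r$ is bounded; $k\ge2$ and $b$ is bounded.*

PROOF Theorem 4.2 gives certificates that can be checked in polynomial time. Hardness holds already for $t=0$, because $\varphi$ is an arbitrary formula. ∎

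## 5 Limits of the Approach

The cost is nearly linear in $t$ for unrestricted preconditions. For finite $k$, our bound that is polynomial in $k$ is quadratic in $t$. The next result shows what a subquadratic bound would imply. It is a reduction, and not an unconditional lower bound.

**Proposition 5.1** *Let $0<\varepsilon\le1$. Suppose that an exact circuit for SL₀ with unary predicates and an empty watch list can be built in time $L^{2-\varepsilon}(pk)^{O(1)}$. Then, given two lists of $N$ vectors in $\{0,1\}^d$, one can certify that no vector of the first is orthogonal to a vector of the second in nondeterministic time $N^{2-\varepsilon}(d\log N)^{O(1)}$.*

PROOF Use one action $a(x)$, the bound $k=d$, and predicates $Y$, $B_{j,0}$ and $B_{j,1}$ for $1\le j\le d$. The formula $\varphi$ makes $Y$ false everywhere and describes these objects completely:

- For $u$ in the first list, the object $c_u$ satisfies exactly the predicates $B_{j,u_j}$.
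- For each $j$, the object $c_{u,j}$ differs from $c_u$ only in that $B_{j,u_j}$ is false.
- For $z$ in the second list, the object $c'_z$ satisfies every $B_{j,0}$, and satisfies $B_{j,1}$ exactly when $z_j=0$.

Apply $a$ once to each object. After each step, observe that $Y$ holds of the object if it is some $c_u$, and fails otherwise.

In a consistent scenario, some schema $(a,Y(x),G)$ is activated on $c_u$ and on no $c_{u,j}$. So $G$ contains $G_u=\{B_{j,u_j}(x):j\le d\}$, and $G=G_u$ because $k=d$. This precondition holds on $c'_z$ exactly when $u\cdot z=0$. Consistency therefore excludes an orthogonal pair.

Conversely, suppose that there is no orthogonal pair. The schemas $(a,Y(x),G_u)$ do not clash and are activated on no $c'_z$. They are activated on no $c_{u',j}$ either, since that object satisfies neither $B_{j,0}$ nor $B_{j,1}$. So they yield a consistent scenario.

The log has length $O(Nd^2\log(Nd))$. Build the circuit and guess a satisfying assignment. ∎

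We know of no such certification algorithm. The second limit concerns quantifiers, and uses the familiar encoding of graph coloring by conjunctive queries (Chandra and Merlin 1977).

**Proposition 5.2** *If exact circuits for SL-V with unbounded $k$ and $v$ can be built in polynomial time, then NP = coNP. This holds even for three objects and predicates of arity at most two.*

PROOF Given a graph, take a variable $y_u$ for each vertex. Let $\varphi$ say that a binary predicate $Ne$ is inequality on the three objects and that a nullary predicate $Y$ is false. Let it also assert the schema

$$(a,\ Y,\ \{Ne(y_u,y_{u'}):uu'\text{ is an edge}\}).$$

Execute $a$ and observe $\neg Y$. The schema is activated exactly when the graph is 3-colorable, and then no scenario is consistent. Otherwise the schemas that it covers form a consistent model. So the circuit is satisfiable exactly when the graph is not 3-colorable. ∎

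## 6 Conclusions

An exact learner need not list the candidate schemas. In SL₀ and SL-H with fixed arities, it can build its circuit in time polynomial in the trace, the queries, the number of predicates and the precondition length, and polylogarithmic in the number of objects. With unrestricted preconditions, polynomial time holds for all arities at once.

### 6.1 Criticism and Future Directions

**Scope:** For SL₀ with fixed $k$ and $t\ge(2m)^k$, part (a) only matches the earlier bound, up to its hidden factors and query terms. Unlike DAG-SLAFS, our circuit has a number of variables that grows with $t$. The theorems bound construction and size, and they do not make inference polynomial.

**Practice:** We ran no experiments. The generic translation of CHECK has a large overhead, so an implementation should encode the certificates directly. Like the earlier work, we assume deterministic actions and correct observations.

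**Open Questions:** Can the quasi-polynomial bound in (c) be made polynomial? Does a similar bound hold for $k=1$, where the guards fail?
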